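\documentclass{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\nt}[1]{\Vert#1\Vert_2}
\newcommand{\nf}[1]{\Vert#1\Vert_F}
\newcommand{\mat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\begin{frontmatter}

\title{Sharp bounds for the loss of symplecticity\\ in the symplectic $LL^T$ factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A\in\mathbb R^{2n\times 2n}$ be symmetric positive definite and nearly symplectic, with $\nt{A^TJA-J}\le\ve$. We ask how much of this defect passes to the factors $L_1$ and $L_2$ given by Algorithms $W_1$ and $W_2$ for the symplectic $LL^T$ factorization. In exact arithmetic the answer involves no condition number. For $n\ge2$ and $\ve<1$, the worst case of $\nt{L_1^TJL_1-J}$ is exactly $\sqrt{1+\ve}-\sqrt{1-\ve}$. This comes from a complete description of the defects of $L_1$ that are compatible with given symplectic eigenvalues. For $\ve\le1/2$, the worst case of $\nt{L_2^TJL_2-J}$ equals $2\sin(\frac12\min\{\pi,\frac{\ve}{\pi}\log n\})$ to within $3\ve$, for every $n$. In the Frobenius norm, $L_2$ is at least as symplectic as $A$ whenever $\ve\le0.6838\ldots$, and no larger threshold works for all $n$.

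We also bound the loss of symplecticity of the computed factors. Suppose that the input is a symplectic matrix $B$ rounded to precision $u$ and that the algorithms run to completion. Up to factors depending on $n$, the loss is at most $u\kappa_2(B_{11})^{1/2}\nt B$ for $W_1$ if $u\kappa_2(B_{11})$ is small, and at most $u\nt B^2$ for $W_2$ if this number is small. Explicit examples attain both orders.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns Algorithms $W_1$ and $W_2$ of Bujok, Smoktunowicz and Borowik \cite{BSB}, whose factorization errors were analyzed by Bujok, Rozlo\v{z}n\'{\i}k, Smoktunowicz and Smoktunowicz \cite{BRSS}. We begin with the facts that we need from these two papers.

\begin{definition}
For $M\in\mathbb R^{2n\times2n}$ let
\[
\Omega(M)=M^TJM-J,\qquad J=\mat{0&I\\-I&0}.
\]
The matrix $M$ is symplectic if $\Omega(M)=0$. The norm of $\Omega(M)$ is its loss of symplecticity.
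\end{definition}

Let $A$ be symmetric positive definite, with $n\times n$ blocks $A_{ij}$. Let $A_{11}=L_{11}L_{11}^T$ be the Cholesky factorization, and put $L_{21}=(L_{11}^{-1}A_{12})^T$. The Schur complement $S=A_{22}-L_{21}L_{21}^T$ has a unique Reverse Cholesky factorization $S=U_{22}U_{22}^T$, in which $U_{22}$ is upper triangular with positive diagonal. Define
\begin{equation}\label{L1L2}
L_1=\mat{L_{11}&0\\L_{21}&L_{11}^{-T}},\qquad
L_2=\mat{L_{11}&0\\L_{21}&U_{22}}.
\end{equation}

\begin{itemize}
\item[] {\bf Algorithm $W_1$} returns $L_1$. It finds $L_{11}$ by Cholesky factorization, and then $L_{21}^T$ and $L_{11}^{-1}$ by forward substitution.
\item[] {\bf Algorithm $W_2$} returns $L_2$. It finds $L_{11}$ and $L_{21}$ in the same way, forms $S$, and applies the Reverse Cholesky factorization.
\end{itemize}

We always have $A=L_2L_2^T$. If $A$ is symplectic, then $L_1=L_2$ and this factor is symplectic, see \cite[Theorem 5.2]{Dopico} and \cite[Theorem 1.8]{BSB}. For other matrices the best bounds known to us are the following.

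\begin{theorem}[{\cite[Theorem 2.9]{BRSS}}]\label{old}
Let $A$ be symmetric positive definite, and let $\rho$ be the spectral radius of $A_{11}S-I$. Then
\[
\nt{\Omega(L_1)}\le\nt{A_{11}^{-1}}\,\nt{\Omega(A)}.
\]
If $\rho\le1/2$, then $\nt{\Omega(L_2)}\le\nt{\Omega(L_1)}+\sqrt{2n}\,\rho$.
\end{theorem}

In one test of \cite{BRSS}, $\nt{\Omega(A)}=1.1\cdot10^{-4}$ and the first bound is about $130$. The reported losses of $L_1$ and $L_2$ are only $3.5\cdot10^{-5}$ and $8.1\cdot10^{-5}$. That paper ends with the observation that $L_2$ came out more symplectic than $A$ itself. {\em Is this a law? How symplectic must the factors be, if we know only how symplectic $A$ is?}

We answer these questions for positive definite $A$ with $\nt{\Omega(A)}\le\ve$.
\begin{enumerate}
\item For $n\ge2$ and $\ve<1$, the largest value of $\nt{\Omega(L_1)}$ is $\sqrt{1+\ve}-\sqrt{1-\ve}$. Moreover, we determine all matrices $\Omega(L_1)$ that can occur with given symplectic eigenvalues (Theorem \ref{char} and Corollary \ref{corL1}).
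\item In the Frobenius norm the observation is a law for $\ve\le0.6838\ldots$. We find the best constant independent of $n$ for each $\ve<1$ (Theorem \ref{frob}).
\item In the spectral norm it is not a law. For $\ve\le1/2$ the worst case of $\nt{\Omega(L_2)}$ is $2\sin(\frac12\min\{\pi,\frac\ve\pi\log n\})$, up to an error of at most $3\ve$ (Theorem \ref{sine}).
\end{enumerate}
No condition number appears here. This is a property of the factors and not of their transposes: $\nt{\Omega(L_1^T)}$ and $\nt{\Omega(L_2^T)}$ are unbounded for fixed $n=2$ and $0<\ve<1$ (Example \ref{exL1}).

Several ideas in the proofs come from other settings. A factor $\log n$ in the perturbation theory of the Cholesky factorization is known from Drma\v{c}, Omladi\v{c} and Veseli\'c \cite{DOV} and from Edelman and Mascarenhas \cite{EM}. It is caused by triangular truncation, see Kahan \cite{Kahan} and Mathias \cite{Mathias}. What we add on this point is the reduction of $\Omega(L_2)$ to a well-conditioned Cholesky problem, and the worst case over the whole range of $\ve\log n$. Theorem \ref{char} was suggested by a branching theorem of Knapp \cite{Knapp}, which identifies the $SO(n)$-fixed vectors in an irreducible representation of $SO(2n)$ with a representation of $U(n)$ restricted to $SO(n)$. Our theorem is a matrix analogue of that result, with a direct and elementary proof. The use of $x-1-\log x$ in Theorem \ref{frob} follows Talagrand's proof of the Gaussian transport inequality \cite{Talagrand}.

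Section 2 treats exact arithmetic. Section 3 bounds the loss of symplecticity of the computed factors. Section 4 shows that these bounds have the right order and compares them with published tests. Section 5 concludes the paper.

We write $|M|$ for the entrywise absolute value, $\circ$ for the entrywise product, and $\preceq$ for the semidefinite order. The eigenvalues of a Hermitian matrix are $\lambda_1\ge\lambda_2\ge\cdots$, and $\kappa_2(M)=\nt M\nt{M^{-1}}$. Logarithms are natural. If $A$ is symmetric positive definite, the eigenvalues of $JA$ are $\pm id_j$ with $d_1\ge\cdots\ge d_n>0$. The $d_j$ are the {\em symplectic eigenvalues} of $A$, see \cite{BJ}.

\section{Theoretical properties of the loss of symplecticity}

For a real skew-symmetric $X$ and a real nonsingular $R$, both of order $n$, let
\[
K(X,R)=\mat{X&R\\-R^T&0}.
\]
This matrix is skew-symmetric and nonsingular. Let $d(X,R)$ be the vector of the $n$ positive eigenvalues of $iK(X,R)$, in decreasing order. These numbers, each taken twice, are the singular values of $K(X,R)$.

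With a positive definite matrix $A$ we associate the pair
\begin{equation}\label{XR}
X=L_{11}^TL_{21}-L_{21}^TL_{11},\qquad R=L_{11}^TU_{22}.
\end{equation}
Here $R$ is upper triangular with positive diagonal. Block multiplication gives, as in \cite[Lemma 2.8]{BRSS},
\begin{equation}\label{Omegas}
\Omega(L_1)=\mat{X&0\\0&0},\qquad \Omega(L_2)=K(X,R)-J .
\end{equation}

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] Let $d=d(X,R)$. The singular values of $R$ lie in $[d_n,d_1]$, and $|\det R|=d_1\cdots d_n$. The vector $d$ depends only on $X$ and $RR^T$.
\item[(b)] For the pair \eqref{XR}, $d(X,R)$ is the vector of symplectic eigenvalues of $A$, and
\begin{equation}\label{dOmega}
\max_j|d_j^2-1|\le\nt{\Omega(A)},\qquad 2\sum_j(d_j^2-1)^2\le\nf{\Omega(A)}^2 .
\end{equation}
\item[(c)] Any prescribed $X$ and $RR^T$ arise from some positive definite $A$.
\end{enumerate}
\end{lemma}

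\begin{proof}
(a) The matrix $K=K(X,R)$ maps $(0;y)$ to $(Ry;0)$, and $\det K=(\det R)^2$. Replacing $R$ by $RQ$ with $Q$ orthogonal changes $K$ by an orthogonal similarity.

(b) The matrix $K=L_2^TJL_2$ is similar to $JL_2L_2^T=JA$. Furthermore, $\Omega(A)J=(AJ)^2+I$ has the eigenvalues $1-d_j^2$, each twice. Now \eqref{dOmega} follows, since the spectral radius is at most the spectral norm, and the sum of the squared moduli of the eigenvalues is at most the squared Frobenius norm.

(c) Take $L_{11}=I$, $L_{21}=X/2$ and $S=RR^T$.
\end{proof}

\begin{remark}
Since $RR^T=L_{11}^TSL_{11}$, Lemma \ref{basic} gives $d_n^2A_{11}^{-1}\preceq S\preceq d_1^2A_{11}^{-1}$. Hence $\rho\le\nt{\Omega(A)}$ in Theorem \ref{old}, and
\[
\nt{A-L_1L_1^T}=\nt{S-A_{11}^{-1}}\le\nt{A_{11}^{-1}}\,\nt{\Omega(A)}.
\]
This removes the factor $1+\nt{A_{11}^{-1}A_{12}}$ from \cite[Remark 2.3]{BRSS}.
\end{remark}

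We first study $L_1$. The key fact is that all symplectic eigenvalues can be shifted by the same amount without changing $X$. Below, $d+s$ denotes the vector with entries $d_j+s$.

\begin{lemma}\label{shift}
Let $d=d(X,R_0)$. For every $s>-d_n$ there is a real nonsingular $R_s$ with $d(X,R_s)=d+s$.
\end{lemma}

\begin{proof}
Fix $X$ and write $K=K(X,R)$. Let $N=N(R)$ be the leading $n\times n$ block of $(K^TK)^{-1/2}$. It is real, positive definite, and real analytic in $R$. Let $R_s$ be the maximal solution, within the nonsingular matrices, of
\[
\dot R=N^{-1}R^{-T}
\]
with initial value $R_0$. The solution is analytic. By Rellich's theorem, the positive eigenvalues $\nu_1,\dots,\nu_n$ of $iK$ and orthonormal eigenvectors $w_j=(x_j;y_j)$ can locally be chosen analytic in $s$.

The second block row of $iKw_j=\nu_jw_j$ gives $y_j=-iR^Tx_j/\nu_j$. Therefore
\begin{equation}\label{nudot}
\dot\nu_j=w_j^*(i\dot K)w_j=2\,\mathrm{Re}\,(i\,x_j^*\dot Ry_j)=\frac{2}{\nu_j}\,x_j^*N^{-1}x_j .
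\end{equation}
Since $K^TK=(iK)^2$, the spectral theorem gives
\[
(K^TK)^{-1/2}+(iK)^{-1}=2\sum_{j=1}^n\nu_j^{-1}w_jw_j^* .
\]
The leading block of
\[
K^{-1}=\mat{0&-R^{-T}\\R^{-1}&R^{-1}XR^{-T}}
\]
is zero. Comparing leading blocks, we get $N=VV^*$, where $V$ has the columns $(2/\nu_j)^{1/2}x_j$. The matrix $V$ is square, so $V^*N^{-1}V=I$. Thus \eqref{nudot} reads $\dot\nu_j=1$.

Consequently $d(X,R_s)=d+s$ as long as the solution exists. By Lemma \ref{basic}(a), the singular values of $R_s$ lie in $[d_n+s,d_1+s]$. For $s$ in a compact subinterval of $(-d_n,\infty)$, this confines $R_s$ to a compact set of nonsingular matrices. Hence the solution exists on all of $(-d_n,\infty)$.
\end{proof}

After a large shift, $d(X,R)$ is close to the spectrum of a Hermitian matrix of order $n$.

\begin{lemma}\label{limit}
Let $R$ be real symmetric, and let $H=R+\frac i2X\succeq hI$ with $h>0$. Then
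\[
\lambda_j(H)\le d_j(X,R)\le\lambda_j(H)+\frac{\nt X^2}{4h},\qquad j=1,\dots,n.
\]
\end{lemma}

\begin{proof}
Note that $\bar H\succeq hI$, so $R=(H+\bar H)/2$ is nonsingular. Put $Z=\frac i2X$, which is Hermitian, and let $U=2^{-1/2}\mat{I&I\\-iI&iI}$, which is unitary. Then
\[
U^*\,iK(X,R)\,U=\mat{H&Z\\Z&-\bar H}\preceq\mat{H+Z^2/h&0\\0&hI-\bar H}.
\]
Cauchy interlacing gives the lower bound. The upper bound follows from Weyl's monotonicity theorem, because $hI-\bar H\preceq0$.
\end{proof}

\begin{theorem}\label{char}
Let $d_1\ge\cdots\ge d_n>0$, and let $X\in\mathbb R^{n\times n}$ be skew-symmetric. The following statements are equivalent.
\begin{enumerate}
\item[(a)] Some symmetric positive definite $A$ with symplectic eigenvalues $d_1,\dots,d_n$ has $\Omega(L_1)=\diag(X,0)$.
\item[(b)] Some Hermitian matrix $H$ with eigenvalues $d_1,\dots,d_n$ has $H-\bar H=iX$.
\end{enumerate}
\end{theorem}

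\begin{proof}
By Lemma \ref{basic}, (a) says that $d(X,R)=d$ for some nonsingular $R$. Statement (b) says that $P+\frac i2X$ has the eigenvalues $d_j$ for some real symmetric $P$.

Assume (a). For $s>0$, Lemma \ref{shift} gives $R_s$ with $d(X,R_s)=d+s$. We may replace $R_s$ by $(R_sR_s^T)^{1/2}$. Then $P_s=R_s-sI$ is symmetric, with eigenvalues in $[d_n,d_1]$. For large $s$, apply Lemma \ref{limit} to $R_s$ with $h=s-\nt X/2$. It shows that $\lambda_j(P_s+\frac i2X)\to d_j$ as $s\to\infty$. Any limit point $P$ of the bounded family $P_s$ gives (b).

Assume (b), with $H=P+\frac i2X$. For $s>0$, Lemma \ref{limit} gives
\[
d(X,P+sI)=d^{(s)}+s,\qquad d_j\le d_j^{(s)}\le d_j+\frac{\nt X^2}{4s}.
\]
Lemma \ref{shift}, with the shift $-s$, yields $R^{(s)}$ such that $d(X,R^{(s)})=d^{(s)}$. The singular values of $R^{(s)}$ lie in $[d_n,d_1+\nt X^2/(4s)]$. Hence these matrices have a nonsingular limit point $R$ as $s\to\infty$. By continuity, $d(X,R)=d$.
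\end{proof}

Thus the possible defects of $L_1$ depend only on the differences of the symplectic eigenvalues.

\begin{corollary}\label{corL1}
For every symmetric positive definite $A$ and every unitarily invariant norm,
\begin{equation}\label{ui}
\Vert X\Vert\le\Vert\diag(d_1-d_n,\;d_2-d_{n-1},\;\dots,\;d_n-d_1)\Vert .
\end{equation}
For each $d$, equality is attained by some $A$. If $\nt{\Omega(A)}\le\ve<1$, then
\begin{equation}\label{L1bound}
\nt{\Omega(L_1)}\le d_1-d_n\le\sqrt{1+\ve}-\sqrt{1-\ve},
\end{equation}
and the last bound is attained for every $n\ge2$.
\end{corollary}

\begin{proof}
The norm of the difference of two Hermitian matrices is at most the norm of the difference of their diagonal eigenvalue matrices, arranged in opposite orders \cite[(IV.62)]{Bhatia}. Apply this to $iX=H-\bar H$ to get \eqref{ui}. For equality, let $H$ be the direct sum of the blocks
\[
\frac12\mat{d_j+d_k&i(d_j-d_k)\\-i(d_j-d_k)&d_j+d_k},\qquad k=n+1-j,\quad j\le n/2,
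\]
together with the middle value of $d$ if $n$ is odd, and use Theorem \ref{char}. The bound \eqref{L1bound} follows from \eqref{ui} and \eqref{dOmega}. Example \ref{exL1} attains it for $n=2$. For larger $n$, extend the diagonal blocks of that example by an identity matrix and the other blocks by zero.
\end{proof}

\begin{example}\label{exL1}
Let $0<\ve<1$, $a=\sqrt{1+\ve}$, $b=\sqrt{1-\ve}$, $D=\diag(a,b)$ and $t>0$. Put
\[
\Pi=\mat{0&1\\1&0},\quad Q=\frac1{\sqrt{1+t^2}}\mat{I&t\Pi\\-t\Pi&I},\quad
A=Q\mat{tD&0\\0&t^{-1}D}Q^T.
\]
The matrix $Q$ is orthogonal and symplectic. Hence $d=(a,b)$ and $\nt{\Omega(A)}=\nt{D^2-I}=\ve$. Multiplying out, we find
\[
A_{11}=\frac{t(a+b)}{1+t^2}\,I,\qquad X=A_{12}^T-A_{12}=D\Pi-\Pi D .
\]
So $\nt{\Omega(L_1)}=a-b$ for every $t$.

The identity $\nf{K(X,R)}^2=2(a^2+b^2)$ gives $\nf R^2=2ab=2\det R$, which forces $R=\sqrt{ab}\,I$. Therefore the trailing blocks of $\Omega(L_1^T)$ and $\Omega(L_2^T)$ are $\nt{A_{11}^{-1}}X$ and $\sqrt{ab}\,\nt{A_{11}^{-1}}X$. Both are unbounded as $t\to\infty$. The factor $\nt{A_{11}^{-1}}$ of Theorem \ref{old} is thus needed for the transposed factors.
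\end{example}

We now turn to $L_2$. Our lower bounds use one family of matrices. Let $R$ be upper triangular with positive diagonal, let $t>0$, and put
\begin{equation}\label{family}
A=\diag(tR^TR,\;t^{-1}I).
\end{equation}
Its pair \eqref{XR} is $(0,R)$, and its symplectic eigenvalues are the singular values of $R$. Moreover,
\[
\Omega(A)=\mat{0&R^TR-I\\I-R^TR&0},\qquad \Omega(L_2)=\mat{0&R-I\\I-R^T&0}.
\]

\begin{theorem}\label{frob}
Let $A$ be symmetric positive definite, and let $\psi(x)=x-1-\log x\ge0$. Then
\begin{equation}\label{identity}
\nf{\Omega(L_2)}^2=2\sum_{j=1}^n\psi(d_j^2)-4\sum_{j=1}^n\psi(r_{jj}).
\end{equation}
\begin{enumerate}
\item[(a)] If $0<\ve<1$ and $\nt{\Omega(A)}\le\ve$, then
\[
\nf{\Omega(L_2)}\le c(\ve)\,\nf{\Omega(A)},\qquad c(\ve)=\frac{\sqrt{-\ve-\log(1-\ve)}}{\ve}.
\]
No smaller constant is valid for all $n$.
\item[(b)] Every $M\in\mathbb R^{2n\times2n}$ with $MM^T=A$ satisfies
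\[
\nf{\Omega(L_2)}^2\le\Bigl(1+\frac1{\min\{1,d_n\}}\Bigr)\nf{\Omega(M)}^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{Omegas}, $\nf{\Omega(L_2)}^2=2\sum d_j^2-4\tr R+2n$. By Lemma \ref{basic}(a), $\sum\log r_{jj}=\sum\log d_j$. These two equalities give \eqref{identity}. We shall also use
\begin{equation}\label{psi}
\psi(1+x)=x^2\int_0^1\frac{t\,dt}{1+tx},\qquad x>-1 .
\end{equation}

(a) The integral in \eqref{psi} decreases in $x$ and equals $c(\ve)^2$ at $x=-\ve$. So $\psi(d_j^2)\le c(\ve)^2(d_j^2-1)^2$, and the bound follows from \eqref{identity} and \eqref{dOmega}.

For sharpness, take \eqref{family} with $R^TR=I-(\ve/n)ee^T$, where $e=(1,\dots,1)^T$. Then $\nt{\Omega(A)}=\ve$, $\nf{\Omega(A)}^2=2\ve^2$ and $\sum\psi(d_j^2)=\psi(1-\ve)$. The leading principal minors of $R^TR$ are $1-\ve k/n$. Hence $r_{kk}=1+\mathcal O(1/n)$ uniformly in $k$, and $\sum\psi(r_{kk})=\mathcal O(1/n)$. By \eqref{identity}, the ratio of the two norms tends to $c(\ve)$ as $n\to\infty$.

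(b) The skew-symmetric matrix $M^TJM$ is similar to $JA$, so its singular values are the $d_j$, each twice. The Frobenius distance of two matrices is at least the Euclidean distance of their ordered singular values. Thus $\nf{\Omega(M)}^2\ge2\sum(d_j-1)^2$. On the other hand, \eqref{psi} gives, for $x>0$,
\[
\psi(x^2)=(x-1)^2+2\psi(x)\le\Bigl(1+\frac1{\min\{1,x\}}\Bigr)(x-1)^2 .
\]
Insert this into \eqref{identity}.
\end{proof}

\begin{remark}
The function $c$ is increasing, with $c(0+)=1/\sqrt2$. It equals $1$ at the positive root $\ve_*=0.6838\ldots$ of $\ve^2+\ve+\log(1-\ve)=0$. So the inequality $\nf{\Omega(L_2)}\le\nf{\Omega(A)}$ holds for all $n$ and all positive definite $A$ with $\nt{\Omega(A)}\le\ve$ if and only if $\ve\le\ve_*$. Part (b) shows that, for small $\ve$, no factor of $A$ of any shape is more symplectic than $L_2$ by a factor of more than about $\sqrt2$.
\end{remark}

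The spectral norm behaves differently already for $n=3$.

\begin{example}
Take \eqref{family} with $n=3$ and $R^TR=I+\ve(\frac23ee^T-I)$. Then $\nt{\Omega(A)}=\ve$ and
\[
R-I=\frac\ve6\mat{-1&4&4\\0&-1&4\\0&0&-1}+\mathcal O(\ve^2).
\]
Applying this matrix to $(0,1,2)^T$ shows that $\nt{\Omega(L_2)}>1.04\,\nt{\Omega(A)}$ for small $\ve>0$.
\end{example}

To find the worst case, let $\Sigma$ be the $n\times n$ matrix with entries $\sign(k-j)$ in position $(j,k)$. A real matrix with symmetric part $Y$ is upper triangular exactly when its skew-symmetric part is $\Sigma\circ Y$. Define
\[
\mu_n=\max\{\nt{\Sigma\circ Y}:\ Y=Y^T\in\mathbb R^{n\times n},\ \nt Y\le1\}.
\]
The next estimate is essentially known \cite{Kahan,Mathias}. We prove the form that we need, with $Y$ real and symmetric.

\begin{lemma}\label{mu}
For all $n\ge1$ we have $|\mu_n-\frac2\pi\log n|\le\frac4\pi$.
\end{lemma}

\begin{proof}
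Since $\mu_1=0$, let $n\ge2$ and $m=\lfloor n/2\rfloor$. Put $\theta_p=(2p-1)\pi/n$. For $l\ge1$,
\[
\cot(\theta/2)\sin l\theta=1+2\sum_{q=1}^{l-1}\cos q\theta+\cos l\theta ,
\]
and $\sum_{p=1}^n\cos q\theta_p=0$ for $0<q<n$. Hence
\[
\sign l=\frac1n\sum_{p=1}^n\cot(\theta_p/2)\sin l\theta_p,\qquad |l|<n.
\]
The matrix with entries $y_{jk}\sin((k-j)\theta)$ is the entrywise imaginary part of a matrix unitarily similar to $Y$. Its norm is therefore at most $\nt Y$, and
\[
\mu_n\le\frac1n\sum_{p=1}^n|\cot(\theta_p/2)|\le\frac4\pi\sum_{p=1}^m\frac1{2p-1}\le\frac2\pi\log n+\frac4\pi .
\]

Let $Y_0$ be the $m\times m$ skew-symmetric matrix with entries $1/(\pi(k-j))$ for $j\ne k$. It is a Toeplitz matrix whose symbol has modulus at most $1$, so $\nt{Y_0}\le1$. Let $J_2=\mat{0&1\\-1&0}$ and $Y=Y_0\otimes J_2$, bordered by zeros if $n$ is odd. Then $Y$ is symmetric, and $\Sigma\circ Y=|Y_0|\otimes J_2$ with the same border. Consequently
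\[
\mu_n\ge\frac1m e^T|Y_0|e=\frac2\pi\Bigl(\sum_{l=1}^m\frac1l-1\Bigr)\ge\frac2\pi(\log n-2).\qedhere
\]
\end{proof}

For $\theta\ge0$ let $\chi(\theta)=2\sin(\frac12\min\{\theta,\pi\})$. This is the largest distance between the ends of a curve of length at most $\theta$ on the unit sphere.

\begin{lemma}\label{chol}
\begin{enumerate}
\item[(a)] Let $R\in\mathbb R^{n\times n}$ be upper triangular with positive diagonal and with singular values in $[b,a]$, where $0<b\le1\le a$. Then
\[
\nt{R-I}\le\chi\bigl(\tfrac12\mu_n\log(a/b)\bigr)+\max\{a-1,1-b\}.
\]
\item[(b)] For each $\tau\ge0$, some upper triangular $R$ with positive diagonal and with singular values in $[e^{-\tau},e^\tau]$ satisfies
\[
\nt{R-I}\ge\chi(\tau\mu_n)-(e^\tau-1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use the continuous QR flow, see \cite{Watkins}. Let $\Lambda=\frac12\log(R^TR)$. Write $e^{2t\Lambda}=R_t^TR_t$, where $R_t$ is upper triangular with positive diagonal. Then $Q_t=R_te^{-t\Lambda}$ is orthogonal, $Q_0=I$ and $R=Q_1e^\Lambda$. The matrix
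\[
\dot R_tR_t^{-1}=\dot Q_tQ_t^T+Q_t\Lambda Q_t^T
\]
is upper triangular, and the two terms are its skew-symmetric and symmetric parts. Since $\Sigma$ has zero diagonal,
\[
\dot Q_tQ_t^T=\Sigma\circ\bigl(Q_t(\Lambda-\tfrac12\log(ab)I)Q_t^T\bigr).
\]
Hence $\nt{\dot Q_t}\le\theta$, where $\theta=\frac12\mu_n\log(a/b)$. For each unit vector $x$, the curve $Q_tx$, $0\le t\le1$, has length at most $\theta$. So $\nt{Q_1-I}\le\chi(\theta)$. Finally, $\nt{R-Q_1}=\nt{e^\Lambda-I}\le\max\{a-1,1-b\}$.

(b) We may assume $\tau\mu_n\le\pi$, since otherwise we can decrease $\tau$ to $\pi/\mu_n$. Let $Y$ attain $\mu_n$, and put $Z=\Sigma\circ Y$ and $T=Y+Z$. Then $T$ is upper triangular, so $R=e^{\tau T}$ is upper triangular with positive diagonal. The symmetric part of $T$ has norm at most $1$, so $\nt{e^{\pm tT}}\le e^t$ for $t\ge0$. This locates the singular values of $R$. As $Z$ is skew-symmetric, it also gives
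\[
\nt{R-e^{\tau Z}}=\Bigl\Vert\int_0^\tau e^{(\tau-t)Z}\,Ye^{tT}dt\Bigr\Vert_2\le e^\tau-1 .
\]
The matrix $Z$ has the eigenvalue $i\mu_n$. Therefore $\nt{e^{\tau Z}-I}\ge|e^{i\tau\mu_n}-1|=\chi(\tau\mu_n)$.
\end{proof}

\begin{theorem}\label{sine}
Let $\Phi_n(\ve)$ be the supremum of $\nt{\Omega(L_2)}$ over all symmetric positive definite $A\in\mathbb R^{2n\times2n}$ with $\nt{\Omega(A)}\le\ve$. For all $n\ge1$ and $0<\ve\le1/2$,
\[
\Bigl|\Phi_n(\ve)-2\sin\Bigl(\frac12\min\Bigl\{\pi,\frac{\ve\log n}{\pi}\Bigr\}\Bigr)\Bigr|\le3\ve .
\]
In particular, if $\nt{\Omega(A)}\le1/2$, then
\begin{equation}\label{L2bound}
\nt{\Omega(L_2)}\le\Bigl(3+\frac{\log n}\pi\Bigr)\nt{\Omega(A)} .
\end{equation}
\end{theorem}

\begin{proof}
Put $a=\sqrt{1+\ve}$ and $b=\sqrt{1-\ve}$. For $\ve\le1/2$ we have
\[
a-b\le1.04\,\ve,\qquad a-1\le\ve/2\le1-b\le0.59\,\ve,\qquad \log(a/b)=\artanh\ve .
\]
By \eqref{Omegas}, $\nt{\Omega(L_2)}\le\nt X+\nt{R-I}$. Bound the first term by \eqref{L1bound}, and the second by Lemmas \ref{basic} and \ref{chol}(a). For a lower bound, use \eqref{family} and Lemma \ref{chol}(b) with $\tau=\frac12\log(1+\ve)$, so that $\nt{R^TR-I}\le\ve$. We obtain
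\begin{equation}\label{two}
\chi\bigl(\tfrac12\mu_n\log(1+\ve)\bigr)-\tfrac12\ve\le\Phi_n(\ve)\le\chi\bigl(\tfrac12\mu_n\artanh\ve\bigr)+1.63\,\ve .
\end{equation}

The function $\chi$ is concave and nondecreasing, with $\chi(0)=0$ and $\chi\le2$. Hence $|\chi(\alpha\theta)-\chi(\theta)|\le2|\alpha-1|$ for $\alpha\ge0$. Also,
\[
1-\frac\ve2\le\frac{\log(1+\ve)}\ve\le1\le\frac{\artanh\ve}\ve\le1+\frac{2\ve}9 .
\]
So \eqref{two} implies $|\Phi_n(\ve)-\chi(\frac12\mu_n\ve)|\le2.08\,\ve$. Since $\chi$ has Lipschitz constant $1$, Lemma \ref{mu} gives
\[
\bigl|\chi(\tfrac12\mu_n\ve)-\chi(\tfrac\ve\pi\log n)\bigr|\le\tfrac2\pi\ve\le0.64\,\ve .
\]
This proves the first assertion. The second follows from $\chi(\theta)\le\theta$.
\end{proof}

\begin{remark}
The logarithm is caused only by the triangular shape of $U_{22}$. Replace $U_{22}$ in \eqref{L1L2} by $L_{11}^{-T}(L_{11}^TSL_{11})^{1/2}$. The new block triangular matrix $L$ still satisfies $A=LL^T$, while $R$ is replaced by $(RR^T)^{1/2}$. Hence $\nt{\Omega(L)}\le1.63\,\nt{\Omega(A)}$ whenever $\nt{\Omega(A)}\le1/2$, for every $n$.
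\end{remark}

\section{Rounding error analysis}

We use the standard model of floating-point arithmetic with unit roundoff $u$, without underflow or overflow. Assume that $(n+2)u<1$, and put
\[
\gamma_k=\frac{ku}{1-ku},\qquad \eta=n\gamma_{n+2}.
\]
Throughout this section $B\in\mathbb R^{2n\times2n}$ is symmetric positive definite. The algorithms are applied to a symmetric floating-point matrix $A$ with
\begin{equation}\label{input}
|A-B|\le u|B| .
\end{equation}
This covers the case $B=A$, and also the case in which $A$ is a rounded symplectic matrix. A tilde marks a computed quantity. We need three known bounds.

\begin{lemma}[{\cite[Theorems 8.5 and 10.3]{Higham}, \cite[Theorem 3.8]{BRSS}}]\label{known}
Suppose that the algorithms below run to completion.
\begin{enumerate}
\item[(a)] Cholesky factorization of a positive definite $C\in\mathbb R^{n\times n}$ gives $\nt{\tilde L\tilde L^T-C}\le n\gamma_{n+1}\nt{\tilde L}^2$.
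\item[(b)] Forward substitution for $LZ=C$, with matrices of order $n$, gives $\nt{L\tilde Z-C}\le n\gamma_n\nt L\nt{\tilde Z}$.
\item[(c)] If $A$ is positive definite and $4\eta<1$, then Algorithm $W_2$ gives $\nt{\tilde L_2\tilde L_2^T-A}\le4\eta\nt A$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{flW2}
Assume \eqref{input} and
\[
\tilde\ve=\nt{\Omega(B)}+11\eta\nt B^2\le\tfrac12 .
\]
If Algorithm $W_2$ runs to completion, then
\[
\nt{\Omega(\tilde L_2)}\le\Bigl(3+\frac{\log n}{\pi}\Bigr)\tilde\ve .
\]
\end{theorem}

\begin{proof}
Since $\nt B^2\ge1-\nt{\Omega(B)}$, the hypothesis implies $\eta\le1/22$. For each symmetric $E$ with $\nt E\le4.6\,\eta\nt B$,
\[
\nt{\Omega(B+E)}\le\nt{\Omega(B)}+2\nt B\nt E+\nt E^2\le\tilde\ve<1 .
\]
All these matrices $B+E$ are therefore nonsingular, and by continuity positive definite. The matrix $A$ is one of them, because
\[
\nt{A-B}\le\sqrt{2n}\,u\nt B\le\tfrac12\eta\nt B .
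\]
By Lemma \ref{known}(c), so is $\tilde L_2\tilde L_2^T$. By uniqueness, $\tilde L_2$ is the exact factor $L_2$ of this matrix. Now apply \eqref{L2bound}.
\end{proof}

Algorithm $W_1$ is not backward stable \cite{BRSS}, so we treat it directly.

\begin{theorem}\label{flW1}
Assume \eqref{input} and $\eta\kappa\le1/20$, where $\kappa=\kappa_2(B_{11})$. Let $L_1$ be the exact factor \eqref{L1L2} of $B$. If Algorithm $W_1$ runs to completion, then
\[
\nt{\Omega(\tilde L_1)}\le(1+4\eta\kappa)\nt{\Omega(L_1)}+5\eta\kappa^{1/2}\nt B+2\eta\kappa .
\]
\end{theorem}

\begin{proof}
Let $L_{11}$, $L_{21}$ and $X$ belong to $B$, and let $\tilde L_{11}$, $\tilde L_{21}$, $\tilde L_{22}$ be the blocks of $\tilde L_1$. Put $\alpha=\nt{L_{11}}$ and $\beta=\nt B^{1/2}$. Then $\alpha\le\beta$, $\nt{L_{21}}\le\beta$ and $\nt{L_{11}^{-1}}=\kappa^{1/2}/\alpha$. Define
\[
E_{11}=\tilde L_{11}\tilde L_{11}^T-B_{11},\quad E_{12}=\tilde L_{11}\tilde L_{21}^T-B_{12},\quad F=\tilde L_{11}\tilde L_{22}^T-I .
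\]

The block $A_{11}$ is positive definite, since $\nt{A_{11}-B_{11}}\le nu\alpha^2<\alpha^2/\kappa$. By Lemma \ref{known}(a),
\[
\nt{E_{11}}\le nu\alpha^2+n\gamma_{n+1}(\alpha^2+\nt{E_{11}}),
\]
so $\nt{E_{11}}\le\frac{20}{19}\eta\alpha^2$. Let $M=L_{11}^{-1}\tilde L_{11}$ and $G=L_{11}^{-1}E_{11}L_{11}^{-T}$. Then
\[
MM^T=I+G,\qquad \nt G\le\tfrac{20}{19}\eta\kappa\le\tfrac1{19},\qquad \kappa_2(M)\le1.06 .
\]
Next, $\tilde L_{21}^T=M^{-1}(L_{21}^T+L_{11}^{-1}E_{12})$. Lemma \ref{known}(b) therefore gives
\[
\nt{E_{12}}\le nu\alpha\beta+1.06\,n\gamma_n\bigl(\alpha\beta+\kappa^{1/2}\nt{E_{12}}\bigr),
\]
and hence $\nt{E_{12}}\le1.12\,\eta\alpha\beta$.

Let $Y=L_{21}^TL_{11}$ and $\tilde Y=\tilde L_{21}^T\tilde L_{11}$. Then $X=Y^T-Y$, and the leading block of $\Omega(\tilde L_1)$ is $\tilde X=\tilde Y^T-\tilde Y$. We have
\[
\tilde Y=M^{-1}(Y+L_{11}^{-1}E_{12}L_{11})M .
\]
Use the identities $M^{-1}=M^T-M^{-1}G$ and $GY=L_{11}^{-1}E_{11}L_{21}-GX$ to obtain
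\[
\tilde Y=M^TYM+M^{-1}\Delta M,\qquad \Delta=GX+L_{11}^{-1}(E_{12}L_{11}-E_{11}L_{21}).
\]
The bounds above give $\nt\Delta\le\nt G\nt X+2.18\,\eta\kappa^{1/2}\alpha\beta$. Consequently
\[
\nt{\tilde X}\le(1+\nt G)\nt X+2.12\,\nt\Delta\le(1+4\eta\kappa)\nt X+5\eta\kappa^{1/2}\nt B .
\]

The trailing block of $\Omega(\tilde L_1)$ is zero, and its $(1,2)$ block is
\[
\tilde L_{11}^T\tilde L_{22}-I=(\tilde L_{11}^{-1}F\tilde L_{11})^T.
\]
Put $k=\kappa_2(\tilde L_{11})\le1.06\,\kappa^{1/2}$. By Lemma \ref{known}(b), $\nt F\le\eta k(1+\nt F)$, so $\nt F\le1.06\,\eta k$. The norm of the $(1,2)$ block is thus at most $1.06\,\eta k^2\le2\eta\kappa$. Adding this to the bound for $\tilde X$ completes the proof.
\end{proof}

The term $\nt{\Omega(L_1)}$ is controlled by Corollary \ref{corL1}. If $B$ is symplectic, this term vanishes and $\kappa\le\kappa_2(B)=\nt B^2$. This gives the following result.

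\begin{corollary}\label{flcor}
Let $B$ be symplectic. Under the hypotheses of Theorems \ref{flW1} and \ref{flW2}, respectively,
\[
\nt{\Omega(\tilde L_1)}\le7\eta\,\kappa_2(B_{11})^{1/2}\nt B,\qquad
\nt{\Omega(\tilde L_2)}\le11\Bigl(3+\frac{\log n}\pi\Bigr)\eta\,\nt B^2 .
\]
\end{corollary}

\section{Numerical examples}

The first two examples show that Corollary \ref{flcor} cannot be improved, apart from the factors depending on $n$. They use binary arithmetic with rounding to nearest, in which the numbers in $[1,2]$ have spacing $2u$. Both can be checked by hand.

\begin{example}
Let $t=4^k$ with $k\ge1$ and $2ut^2\le1$. Put $z=t(1+u/2)$ and
\[
B=\mat{t&z\\z&(1+z^2)/t},\qquad A=fl(B)=\mat{t&t\\t&t(1+t^{-2}+2u)}.
\]
The matrix $B$ is symplectic, because $\det B=1$. Algorithm $W_2$ computes $L_{11}=L_{21}=2^k$ and $S=t^{-1}+2ut$ without error, and then rounds $\sqrt S$. Since $\nt B\le\tr B\le2.1\,t$,
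\[
\nt{\Omega(\tilde L_2)}\ge(1-u)\sqrt{1+2ut^2}-1\ge0.7\,ut^2\ge\tfrac17u\nt B^2 .
\]
Here $\kappa_2(B_{11})=1$, and Algorithm $W_1$ returns an exactly symplectic matrix.
\end{example}

\begin{example}
Let $\sigma=2^{-l}$ with $l\ge1$ and $\sigma^2\ge2u$, and let $t=4^k\ge1/\sigma$. Put $W=\diag(1,\,1+u-u\sigma^2/2)$ and
\[
B_{11}=t\mat{1&1\\1&1+\sigma^2},\quad B_{12}=B_{11}W,\quad B_{22}=WB_{11}W+B_{11}^{-1}.
\]
Then $B$ is positive definite and symplectic \cite[Theorem 5.2]{Dopico}. Rounding leaves $B_{11}$ unchanged and gives
\[
A_{12}=t\mat{1&1\\1&1+\sigma^2+2u}.
\]
The Cholesky factorization and the substitution for $L_{21}$ commit no further errors, and produce
\[
\tilde L_{11}=\sqrt t\mat{1&0\\1&\sigma},\qquad \tilde L_{21}^T=\sqrt t\mat{1&1\\0&\sigma+2u/\sigma}.
\]
Hence $\nt{\tilde X}=2ut/\sigma$. Bounding norms by traces, we get $\kappa_2(B_{11})^{1/2}\le2.25/\sigma$ and $\nt B\le8t$. Therefore
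\[
\nt{\Omega(\tilde L_1)}\ge\tfrac19u\,\kappa_2(B_{11})^{1/2}\nt B .
\]
\end{example}

\begin{example}
Table \ref{tab} compares the two orders in Corollary \ref{flcor} with losses reported in \cite[Tables 1--3]{BRSS}. The norms, condition numbers and losses are taken from that paper, and $u=2^{-53}$. We ran no new computations. The first four matrices were formed in floating-point arithmetic rather than by a single rounding, so the comparison is only indicative.

\begin{table}[ht]
\caption{Reported losses of symplecticity and the orders in Corollary \ref{flcor}.}\label{tab}
\begin{center}
\begin{tabular}{lcccc}
\hline
Test in \cite{BRSS}&$\nt{\Omega(\tilde L_1)}$&$u\kappa_2(A_{11})^{1/2}\nt A$&$\nt{\Omega(\tilde L_2)}$&$u\nt A^2$\\
\hline
Table 1, $\theta=3$&6.9e-13&2.3e-11&1.4e-12&2.8e-11\\
Table 1, $\theta=7$&3.5e-05&2.0e-04&8.1e-05&2.5e-04\\
Table 2, $\theta=3$&2.8e-14&1.3e-13&1.1e-11&2.8e-11\\
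Table 2, $\theta=7$&5.8e-11&3.7e-10&3.9e-05&2.5e-04\\
Table 3, $n=12$&5.4e-11&1.9e-04&6.9e-08&3.9e-04\\
\hline
\end{tabular}
\end{center}
\end{table}

In the first two rows $A_{11}$ is nearly as ill-conditioned as $A$, and the two algorithms lose about the same amount. In the next two rows $\kappa_2(A_{11})\approx5$, and the bounds account for the large advantage of $W_1$. The last row concerns an exactly stored matrix built from the Pascal matrix. There our worst-case normwise bounds are pessimistic.
\end{example}

\section{Conclusions}

In exact arithmetic, the factors of a nearly symplectic positive definite matrix are nearly symplectic, whatever the conditioning. The possible defects of $L_1$ are determined completely by the differences of the symplectic eigenvalues. For $\nt{\Omega(A)}\le1/2$, the factor $L_2$ is at least as symplectic as $A$ in the Frobenius norm. In the spectral norm it can be worse by a factor of about $\pi^{-1}\log n$, until the loss saturates near $2$. We have determined this worst case only up to the additive term $3\ve$.

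In floating-point arithmetic, conditioning enters through the rounding errors. For a rounded symplectic matrix $B$, under the smallness assumptions of Section 3, the worst losses have order $u\kappa_2(B_{11})^{1/2}\nt B$ for Algorithm $W_1$ and $u\nt B^2$ for Algorithm $W_2$, up to factors depending on $n$. These estimates complement the bounds for the factorization error in \cite{BRSS}.

\begin{thebibliography}{99}

\bibitem{Bhatia} R. Bhatia, Matrix Analysis, Springer, New York, 1997.

\bibitem{BJ} R. Bhatia, T. Jain, On symplectic eigenvalues of positive definite matrices, J. Math. Phys. 56 (2015) 112201.

\bibitem{BRSS} M. Bujok, M. Rozlo\v{z}n\'{\i}k, A. Smoktunowicz, A. Smoktunowicz, Numerical stability of the symplectic $LL^T$ factorization, arXiv:2310.07662.

\bibitem{BSB} M. Bujok, A. Smoktunowicz, G. Borowik, On computing the symplectic $LL^T$ factorization, arXiv:2204.03927.

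\bibitem{Dopico} F. M. Dopico, C. R. Johnson, Parametrization of the matrix symplectic group and applications, SIAM J. Matrix Anal. Appl. 31 (2009) 650--673.

\bibitem{DOV} Z. Drma\v{c}, M. Omladi\v{c}, K. Veseli\'c, On the perturbation of the Cholesky factorization, SIAM J. Matrix Anal. Appl. 15 (1994) 1319--1332.

\bibitem{EM} A. Edelman, W. F. Mascarenhas, On Parlett's matrix norm inequality for the Cholesky decomposition, Numer. Linear Algebra Appl. 2 (1995) 243--250.

\bibitem{Higham} N. J. Higham, Accuracy and Stability of Numerical Algorithms, second ed., SIAM, Philadelphia, 2002.

\bibitem{Kahan} W. Kahan, Every $n\times n$ matrix $Z$ with real spectrum satisfies $\Vert Z-Z^*\Vert\le\Vert Z+Z^*\Vert(\log_2n+0.038)$, Proc. Amer. Math. Soc. 39 (1973) 235--241.

\bibitem{Knapp} A. W. Knapp, Branching theorems for compact symmetric spaces, Represent. Theory 5 (2001) 404--436.

\bibitem{Mathias} R. Mathias, The Hadamard operator norm of a circulant and applications, SIAM J. Matrix Anal. Appl. 14 (1993) 1152--1167.

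\bibitem{Talagrand} M. Talagrand, Transportation cost for Gaussian and other product measures, Geom. Funct. Anal. 6 (1996) 587--600.

\bibitem{Watkins} D. S. Watkins, Isospectral flows, SIAM Rev. 26 (1984) 379--391.

\end{thebibliography}
\end{document}
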